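# A local ratio test for size-independent convergence of inexact Newton method on well-conditioned sparse systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact Newton method is designed for large sparse systems, yet its standard global iteration bound grows like $\sqrt n$ with the number $n$ of unknowns. We study systems with boundedly many couplings per equation and per unknown. The Jacobian, its inverse and the Lipschitz constants of its rows are assumed bounded on all of $R^n$, and the initial residual is bounded per equation, all independently of $n$.

We show that no choice of forcing terms bounded by a fixed $\eta_{\max}<1$ removes this growth. For every $\delta>0$ there are five-diagonal systems, with constants depending only on $\delta$ and the parameters of the method, on which Newton–GMRES with Euclidean backtracking needs $n^{1/2-\delta}$ iterations to bring the residual norm below one.

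We then apply the ratio test of actual to predicted reduction to single unknowns. The resulting method evaluates equations individually and uses none of the problem constants. It reduces the residual by a factor $\varepsilon$ in $O(\log\log(1/\varepsilon))$ Newton steps and $O(n\log(1/\varepsilon))$ exact arithmetic operations, with constants independent of $n$. Neither symmetry nor monotonicity is assumed.

*MSC:* 65H10; 65F10; 65Y20

*Keywords:* Forcing terms; Inexact Newton method; Sparse systems; Nonlinear elimination; Worst-case complexity

## 1. Introduction

Many models in science and engineering lead to a large sparse system

$$F(x)=0, \tag{1}$$

where $F=(f_1,\dots,f_n)^T:R^n\to R^n$ is continuously differentiable. A common solver is the method of Dembo, Eisenstat and Steihaug. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Algorithm 1.1.** IN (Inexact Newton Method [5])

1. Given $x_0\in R^n$.
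2. For $k=0,1,2,\dots$

   2.1. Choose a forcing term $\bar\eta_k\in[0,1)$.

   2.2. Find a step $\bar s_k$ with
   $$\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_k\|F(x_k)\|. \tag{2}$$

   2.3. Let $x_{k+1}=x_k+\bar s_k$.

In practice $\bar s_k$ comes from a Krylov method, and backtracking shortens it to a step $s_k$ that decreases $\|F\|$ sufficiently [8]. Well-known choices of the forcing terms include the following.

1. Dembo and Steihaug [6] take $\bar\eta_k=\min\{1/(k+2),\|F(x_k)\|\}$.
2. Eisenstat and Walker [9] use either the error of the last linear model or a power of $\|F(x_k)\|/\|F(x_{k-1})\|$.
3. An, Mo and Liu [2] adjust the forcing term by the ratio of actual to predicted reduction,
$$r_k=\frac{\|F(x_k)\|-\|F(x_k+s_k)\|}{\|F(x_k)\|-\|F(x_k)+F'(x_k)s_k\|}. \tag{3}$$

With the third choice, banded systems with 5000 or 6000 unknowns are solved in [2] in at most 32 iterations, including cases where the first two choices fail. The theory in [2] is local, however, and gives no control of the dependence on $n$. Moreover, $r_k$ summarizes thousands of equations in one number. In Table 4 of [2], two runs have the same $\|F(x_k)\|$ and $r_k$ to three digits during the first three steps, while their iterates are about 130 apart. Can any choice of forcing terms guarantee that large sparse systems are solved in few iterations?

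To separate the effect of size from that of conditioning, we use the following class.

**Definition 1.1.** Let $d\ge2$ and $\mu,M,L>0$. We write $F\in\mathcal S(d,\mu,M,L)$ if

1. each $f_i$ depends only on the unknowns in a known set $N_i$, where $|N_i|\le d$, and each set $E_j=\{i:j\in N_i\}$ has at most $d$ elements;
2. $\|F'(x)\|\le M$ and $\|F'(x)^{-1}\|\le1/\mu$ for all $x$;
3. $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $i,x,y$.

By Hadamard's theorem [17, 5.3.10], such an $F$ has a unique zero $x^*$, and $\|x-x^*\|\le\|F(x)\|/\mu$. Put

$$\kappa=\frac M\mu,\qquad \rho(x)=\frac{\|F(x)\|}{\sqrt n},\qquad h(x)=\frac{dL\rho(x)}{\mu^2},$$

and write $\rho_k=\rho(x_k)$, $h_k=h(x_k)$. If the initial residual is bounded per equation, then $h_0$ is bounded independently of $n$.

The known global bounds for damped Newton and Gauss–Newton methods are proportional to $L\|F(x_0)\|/\mu^2$ [15,18]. Yudin and Gasnikov [22] recently proved this order optimal for methods of Gauss–Newton type on general, possibly underdetermined, systems. On our class it amounts to order $\sqrt n\,h_0$ iterations.

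The mesh-independence principle [1] does not remove the factor $\sqrt n$, because the Lipschitz constant of $F'$ in the root mean square norm can itself grow like $\sqrt n$. Dimension-free linear rates are known under strong monotonicity [10], which we do not assume. Nonlinear elimination and nonlinear preconditioning [3,4,13] were introduced to treat a few difficult equations that slow down all the others. We know of no global complexity bound for them on this class.

We prove two main results for $\mathcal S(d,\mu,M,L)$.

* **A local ratio test gives size-independent convergence** (Theorems 2.1 and 2.2). For fixed $d$, $\kappa$ and $h_0$, the new method reduces $\|F\|$ by a factor $\varepsilon$ in $O(\log\log(1/\varepsilon))$ Newton steps and $O(n\log(1/\varepsilon))$ operations. To leading order, its total number of Krylov iterations is at most twice the classical bound for one linear system with condition number $\kappa$, solved through the normal equations.
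* **Forcing terms alone do not** (Theorem 3.1). Fix the backtracking parameters, $\eta_{\max}<1$ and $\delta>0$. There are systems with $d,\kappa,h_0$ bounded on which Newton–GMRES with Euclidean backtracking needs $n^{1/2-\delta}$ iterations to reach $\|F\|\le1$. This holds for all forcing terms in $[0,\eta_{\max}]$, even those chosen with full knowledge of $F$. The exponent $1/2$ is best possible. The new method reaches the same target in $O(\log\log n)$ Newton steps.

Arithmetic is exact, and evaluating one $f_i$ or one of its partial derivatives counts as one operation.

Section 2 presents and analyzes the new method. Section 3 gives the lower bounds for backtracking, and Section 4 concludes.

## 2. The new method

Let $v(x)=F'(x)^TF(x)$, so that $2v$ is the gradient of $\|F\|^2$. For a move $te_j$ of the $j$-th unknown, define the *local actual reduction* and the *local predicted reduction* by

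$$\mathrm{ared}_j(t)=\sum_{i\in E_j}\big[f_i(x)^2-f_i(x+te_j)^2\big],\qquad \mathrm{pred}_j(t)=-2tv_j(x).$$

Each involves at most $d$ equations. Given a threshold $\lambda>0$, we try the move whose predicted reduction is $2\lambda^2$, and keep it if the ratio is at least $1/2$.

**Algorithm 2.1.** LR$(x,\lambda)$ (Local Relaxation)

1. Let $W=\{1,\dots,n\}$.
2. While $W\ne\emptyset$

   2.1. Remove an index $j$ from $W$. If $v_j(x)=0$, go on to the next index.

   2.2. Let $t=-\lambda^2/v_j(x)$.

   2.3. If $\mathrm{ared}_j(t)/\mathrm{pred}_j(t)\ge1/2$, replace $x$ by $x+te_j$ and add $\bigcup_{i\in E_j}N_i$ to $W$.
3. Return $x$.

**Algorithm 2.2.** INL (Inexact Newton Method with Local Ratio Test)

1. Given $x_0\in R^n$, let $\lambda_{-1}=2\rho_0$.
2. For $k=0,1,2,\dots$ while $F(x_k)\neq0$

   2.1. Let $\lambda_k=\min\{\lambda_{k-1}/2,\rho_k\}$ and $y_k=\mathrm{LR}(x_k,\lambda_k)$.

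   2.2. Choose $\bar\eta_k\in[0,1)$ and find $s_k$ with $\|F(y_k)+F'(y_k)s_k\|\le\bar\eta_k\|F(y_k)\|$.

   2.3. Let $x_{k+1}=y_k+s_k$ if $\|F(y_k+s_k)\|<\|F(y_k)\|$, and $x_{k+1}=y_k$ otherwise.

The convergence theorem allows any forcing terms. For the cost bound we use

$$\bar\eta_k=2^{-k}\left(\frac{\lambda_k}{\lambda_{k-1}}\right)^2. \tag{4}$$

**Remark 2.1.** The quotient in (4) is modeled on the second choice of [9], and the factor $2^{-k}$ on the eventual halving in [2]. The method is scale independent and does not use $\mu$, $M$ or $L$.

**Remark 2.2.** Algorithm LR is a relaxation of Southwell type, with a threshold and a work list as in [19]. Summing coordinatewise curvature bounds is standard in the analysis of coordinate descent [12,16]. Local work before a Newton step is the idea of nonlinear elimination [4,13], and smoothing steps that close a gap between two norms appear in [21]. The point here is that the ratio test leaves $v$ bounded in the normalized $\ell^4$ norm, which controls the error of the next Newton step independently of $n$.

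In the rest of this section $F\in\mathcal S(d,\mu,M,L)$. We write $|z|_p=n^{-1/p}\|z\|_p$, which is nondecreasing in $p$. We need three lemmas.

**Lemma 2.1.** *Algorithm* LR$(x,\lambda)$ *accepts at most $n\rho(x)^2/\lambda^2$ moves. With $\omega=dL\lambda/\mu^2$, its output $y$ satisfies $\rho(y)\le\rho(x)$ and*

$$|v(y)|_4^2\le\mu^2\lambda^2\big(\kappa^2+h(y)\big),\qquad h(y)\le\kappa\omega+\omega^2. \tag{5}$$

**Proof.** Each accepted move lowers $\|F\|^2$ by at least $\lambda^2$ and adds at most $d^2$ indices to $W$. This bounds the number of moves and shows that the algorithm stops. A move of the $j$-th unknown can change the outcome of the test only for indices in $\bigcup_{i\in E_j}N_i$. Hence no index gives an accepted move at $y$.

Let $a_j=\sum_{i\in E_j}|f_i(y)|$. The vector $F(y+te_j)-F(y)$ is supported in $E_j$ and has norm at most $M|t|$. Its $i$-th entry differs from $t\,\partial_jf_i(y)$ by at most $Lt^2/2$. Expanding the square gives

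$$\mathrm{ared}_j(t)\ge-2tv_j-(M^2+La_j)t^2 .$$

If $v_j^2\ge\lambda^2(M^2+La_j)$, the move $t=-\lambda^2/v_j$ would be accepted. Therefore $v_j(y)^2\le\lambda^2(M^2+La_j)$ for all $j$.

By the Cauchy–Schwarz inequality and sparsity, $\|a\|\le d\|F(y)\|$. Hence

$$|v(y)|_4^2\le\lambda^2\big(M^2+dL\rho(y)\big),$$

which is the first inequality in (5). Since $\mu\rho(y)\le|v(y)|_2\le|v(y)|_4$, we obtain $h(y)^2\le\omega^2(\kappa^2+h(y))$. This implies the second. □

Call two unknowns adjacent if they occur in a common equation. Let $V_m$ be the largest number of unknowns within distance $m$ of one unknown. Fix $\gamma\in(0,1]$ and $\Gamma\ge1$ such that

$$\sum_{m=0}^\infty V_m^{\gamma/(2+2\gamma)}(1-\kappa^{-2})^m\le\Gamma. \tag{6}$$

For *every* sparsity pattern one may take

$$\gamma=\frac1{2\kappa^2\ln d},\qquad \Gamma=3\kappa^2. \tag{7}$$

Indeed, $V_m\le d^{2m}$, so the $m$-th term is at most $e^{-m/(2\kappa^2)}$ and the sum is at most $1+2\kappa^2$.

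If $V_m$ is bounded by a fixed polynomial in $m$, as for banded systems and regular grids, one may take $\gamma=1$. Then $\Gamma$ depends only on $\kappa$ and that polynomial.

The next lemma is a discrete form of Meyers' argument [14], with polynomial approximation of the inverse as in [7].

**Lemma 2.2.** *Let $p=2+2\gamma$ and $J=F'(x)$. Then $\|(J^TJ)^{-1}\|_p\le\Gamma/M^2$.*

**Proof.** The matrix $G=I-J^TJ/M^2$ satisfies $\|G\|\le1-\kappa^{-2}$. Each row of $G^m$ has at most $V_m$ nonzero entries, so $\|G^m\|_\infty\le V_m^{1/2}\|G^m\|$. By the Riesz–Thorin theorem,

$$\|G^m\|_p\le\|G^m\|^{2/p}\|G^m\|_\infty^{1-2/p}\le V_m^{\gamma/(2+2\gamma)}(1-\kappa^{-2})^m.$$

Now sum the series $(J^TJ)^{-1}=M^{-2}\sum_mG^m$. □

**Lemma 2.3.** *Let $y$ and $\omega$ be as in Lemma 2.1, with $\omega\le1$. If $\|F(y)+F'(y)s\|\le\eta\|F(y)\|$, then*

$$h(y+s)\le\kappa\eta\,h(y)+C_*\omega^{1+\gamma},\qquad C_*=4\sqrt d\,\Gamma^2. \tag{8}$$

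**Proof.** By (5), $h(y)\le\kappa+1\le2\kappa^2$, and so $|v(y)|_4\le2M\lambda$. With $J=F'(y)$, the exact Newton step is $s^N=-(J^TJ)^{-1}v(y)$. Since $p\le4$, Lemma 2.2 gives

$$|s^N|_p\le2\Gamma\lambda/M.$$

Let $\tau_i$ be the Euclidean norm of the restriction of $s^N$ to $N_i$. The linear model vanishes at $s^N$, so

$$|f_i(y+s^N)|\le\min\{2M\tau_i,\ L\tau_i^2/2\}\le(2M)^{1-\gamma}(L/2)^\gamma\tau_i^{1+\gamma}.$$

Hölder's inequality and sparsity give $\sum_i\tau_i^p\le d^{p/2}\|s^N\|_p^p$. Consequently

$$\begin{aligned}\rho(y+s^N)&\le(2M)^{1-\gamma}(L/2)^\gamma\big(2\sqrt d\,\Gamma\lambda/M\big)^{1+\gamma}\\&=2^{2-\gamma}d^{(1-\gamma)/2}\Gamma^{1+\gamma}(\omega/\kappa^2)^\gamma\lambda\ \le\ C_*\omega^\gamma\lambda.\end{aligned}$$

Finally $\|s-s^N\|\le\eta\|F(y)\|/\mu$, so $\rho(y+s)\le\rho(y+s^N)+\kappa\eta\rho(y)$. Multiplying by $dL/\mu^2$ gives (8). □

**Theorem 2.1.** *Let $F\in\mathcal S(d,\mu,M,L)$, and let $\gamma,\Gamma$ satisfy* (6). *For any $x_0$ and any forcing terms in $[0,1)$, Algorithm* INL *has the following properties.*

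1. *The iterates converge to $x^*$, and $\rho_{k+1}\le(\kappa2^{-k}+h_04^{-k})\rho_0$.*
2. *For every $k$,*
$$\rho_{k+1}\le(\kappa\bar\eta_k+C_*h_k^\gamma)\,\rho_k. \tag{9}$$
3. *The first $K$ iterations accept at most $n(8\kappa^2K+22h_0)$ local moves in total.*

**Proof.** Let $\omega_k=dL\lambda_k/\mu^2$. Then $\omega_k\le h_k$ and $\omega_k\le2^{-k}h_0$. By Lemma 2.1 and step 2.3,

$$h_{k+1}\le h(y_k)\le\min\{h_k,\ \kappa\omega_k+\omega_k^2\}. \tag{10}$$

This proves part 1. If $h_k\le1$, then (9) follows from (8), because $h_{k+1}\le h(y_k+s_k)$. If $h_k>1$, it follows from $\rho_{k+1}\le\rho_k$.

Iteration $k$ accepts at most $n(h_k/\omega_k)^2$ moves. Either $\omega_k=h_k$, or $k\ge1$ and $\omega_{k-1}=2\omega_k$. In the latter case (10) gives $h_k\le2\kappa\omega_k+4\omega_k^2$. Since also $h_k\le h_0$, in both cases

$$(h_k/\omega_k)^2\le8\kappa^2+2\min\{16\omega_k^2,\ h_0^2/\omega_k^2\}.$$

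The numbers $\omega_k^2$ decrease by a factor of at least 4 at each step. Split the sum of the minima at $\omega_k^2=h_0/4$. Each part is bounded by a geometric series with first term $4h_0$ and ratio $1/4$. The minima therefore sum to at most $32h_0/3$, which proves part 3. □

If $\bar\eta_k=O(\rho_k^\gamma)$, then (9) gives $Q$-order $1+\gamma$ with constants independent of $n$. For banded and grid systems this is quadratic convergence.

No such estimate holds for the plain Newton step. Take one scalar equation whose residual that step increases, and append $n-1$ equations that are already solved. Then $h$ tends to zero as $n$ grows, while the residual still increases by the same factor.

For the total cost, we solve the Newton equations by conjugate gradients on the normal equations (CGNR), started from zero. After $m$ iterations the relative residual is at most $2((\kappa-1)/(\kappa+1))^m$ [20]. Thus a tolerance $\eta$ costs at most $1+(\kappa/2)\ln(2/\eta)$ iterations.

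**Theorem 2.2.** *Under the assumptions of Theorem 2.1, run Algorithm* INL *with the forcing terms* (4) *and* CGNR. *Let $\varepsilon\in(0,1)$, and let $K$ be the first index with $\|F(x_K)\|\le\varepsilon\|F(x_0)\|$. Then*

$$K\le k_0+2+\frac3\gamma\ln\log_2\frac{2\kappa}\varepsilon,\qquad k_0=\Big\lceil\log_2\max\{4\kappa^2,\ h_0(2C_*)^{2/\gamma}\}\Big\rceil. \tag{11}$$

*The total number of* CGNR *iterations is at most $\kappa\ln(1/\varepsilon)+3\kappa K^2$. The total number of operations, including all local work, is*

$$O\big(n\,[\kappa\ln(1/\varepsilon)+h_0+\kappa^2K+\kappa K^2]\big), \tag{12}$$

*where the implied constant depends only on $d$.*

**Proof.** Let $q_k=\lambda_k/\lambda_{k-1}\le1/2$ and $\xi=1+\gamma/2$. For $k\ge k_0$ we have

$$2\kappa^22^{-k}\le\tfrac12,\qquad \omega_k^{\gamma/2}\le\frac1{2C_*}\le\tfrac18 .$$

In particular $h(y_k)\le2\kappa\omega_k$. Since $\omega_{k+1}\le h_{k+1}$, Lemma 2.3 gives

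$$q_{k+1}\le2\kappa^2\bar\eta_k+C_*\omega_k^\gamma\le\max\{q_k^2,\ \omega_k^{\gamma/2}\}.$$

Together with $\omega_{k+1}=q_{k+1}\omega_k$, this shows by induction on $j\ge0$ that

$$q_{k_0+j}\le2^{-\xi^j},\qquad \omega_{k_0+j}^{\gamma/2}\le2^{-\xi^{j+1}}.$$

For $k=k_0+j$ it follows that

$$h_{k+1}\le2\kappa q_k\omega_{k-1}\le2\kappa\,2^{-\xi^j}h_0 .$$

As $\ln\xi\ge\gamma/3$, we obtain (11).

The sequence $\rho_k$ is nonincreasing, so $\lambda_k\ge2^{-k}\rho_k$ by induction. Since $\rho_{K-1}>\varepsilon\rho_0$, we get $\lambda_{-1}/\lambda_{K-1}\le2^K/\varepsilon$. The quotients in (4) telescope:

$$\sum_{k=0}^{K-1}\ln\frac2{\bar\eta_k}=\frac{K(K+1)}2\ln2+2\ln\frac{\lambda_{-1}}{\lambda_{K-1}}\le2\ln\frac1\varepsilon+3K^2\ln2 .$$

This gives the bound on CGNR iterations, each of which costs $O(dn)$ operations.

By Theorem 2.1, the calls of LR test at most $nK+d^2n(8\kappa^2K+22h_0)$ indices. If $W$ is stored as a list with membership flags, each test costs $O(d^2)$ operations. This proves (12). □

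With the choice (7), the right-hand side of (11) depends only on $d$, $\kappa$, $h_0$ and $\varepsilon$.

## 3. Worst-case results for backtracking

We now show that adjusting the forcing terms of the usual method cannot give a result like Theorem 2.2.

### 3.1. The algorithm

The method used in the experiments of [2,9] can be written as follows.

**Algorithm 3.1.** INB (Inexact Newton Backtracking Method [8])

1. Given $x_0$, $\eta_{\max}\in[0,1)$, $\alpha\in(0,1)$ and $0<\theta_{\min}<\theta_{\max}<1$.
2. For $k=0,1,2,\dots$

   2.1. Choose $\bar\eta_k\in[0,\eta_{\max}]$, find $\bar s_k$ satisfying (2), and let $t=1$.

   2.2. While $\|F(x_k+t\bar s_k)\|>[1-\alpha t(1-\bar\eta_k)]\|F(x_k)\|$, multiply $t$ by some $\theta\in[\theta_{\min},\theta_{\max}]$.

   2.3. Let $x_{k+1}=x_k+t\bar s_k$.

We call $\eta_{\max},\alpha,\theta_{\min},\theta_{\max}$ the *parameters* of INB.

We first recall the usual upper bound. On $\mathcal S(d,\mu,M,L)$ the Jacobian is $\sqrt dL$-Lipschitz, and $\|\bar s_k\|\le2\|F(x_k)\|/\mu$. Hence the test in step 2.2 is passed whenever

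$$t\le\frac{(1-\alpha)(1-\eta_{\max})\mu^2}{2\sqrt dL\|F(x_k)\|}.$$

Each iteration thus lowers $\|F\|$ by at least a fixed multiple of $\min\{\|F\|,\mu^2/(\sqrt dL)\}$. A reduction by the factor $\varepsilon$ takes

$$O\big(1+\sqrt n\,h_0+\ln(1/\varepsilon)\big) \tag{13}$$

iterations.

We call a linear solver *standard* if it returns a step satisfying (2) and has two further properties:

* if $F'(x)=I$, it returns $-F(x)$;
* if $F'(x)$ is block diagonal and $F(x)$ vanishes on a block, the step vanishes on that block.

Direct solvers are standard. So are GMRES and CGNR with zero initial guess and exact matrix–vector products.

### 3.2. Test problems and results

The construction has two parts. The first is a system of three equations on which INB is slow once the residual is large. The second makes INB create that large residual itself.

Fix the parameters of INB and put

$$a_1=\frac{\alpha(1-\eta_{\max})}2,\qquad a_2=\frac{1+\alpha}2,\qquad \sigma_0=\frac{1-a_2}2,\qquad \sigma_1=\theta_{\min}\sigma_0,$$

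$$\sigma_2=1-\frac{a_1}2,\qquad \varepsilon_0=\frac12\min\{\sigma_1,1-\sigma_2\},\qquad \nu=\frac{\varepsilon_0}4.$$

Identify $R^2$ with the complex plane. Let $D$ be the closed disc with diameter $[\mathrm i(\sigma_1-\varepsilon_0),\mathrm i(\sigma_2+\varepsilon_0)]$. It contains every point within $\varepsilon_0$ of the segment $[\mathrm i\sigma_1,\mathrm i\sigma_2]$. For $\beta\in D$ we have $\operatorname{Im}\beta\ge\varepsilon_0$ and $|\beta|\le1-\varepsilon_0$.

On the disc $\Omega=1+\nu D$, whose center we denote by $c_0$, define

$$\Phi(c)=\exp(\mathrm i\nu\operatorname{Log}\beta),\qquad c=1+\nu\beta .$$

Then $\Phi'(c)=\mathrm i\Phi(c)/\beta\neq0$. Also $\Phi$ is injective, because $\nu\ln|\beta|$ varies by less than $2\pi$.

The disc theorem [11, Chapter 8, Theorem 3.1] states that two orientation-preserving smooth embeddings of a closed disc in the plane are related by a compactly supported diffeotopy. So there is a smooth family $\Phi_t$, $0\le t\le1$, of diffeomorphisms of the plane with $\Phi_0=\mathrm{id}$ and $\Phi_1=\Phi$ on $\Omega$. All of them equal the identity outside one compact set.

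Fix a smooth $\chi:R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals 1 on $[1,\infty)$. Fix also a smooth convex $\varphi:R^2\to R$ with bounded first and second derivatives, such that $\varphi(w)=|w|^2/2$ for $|w|\le5$.

**Problem 3.1.** Let $A,B,H>0$, and let $g:R\to R$ be smooth with $g(u)=u$ for $u\ge H/4$. For $(z,w)\in R\times R^2$ put

$$u=z+A\varphi(w),\qquad c=e^{\mathrm i(u-H)}(w+c_0),\qquad \Psi=e^{-\mathrm i(u-H)}\Phi_{\chi(u-H/4)}(c)-c_0 .$$

The system is $T(z,w)=(g(u),B\Psi)=0$.

The map $T$ is the composition of

$$(z,w)\mapsto(u,w),\qquad (u,w)\mapsto(u,\Psi),\qquad (u,\Psi)\mapsto(g(u),B\Psi).$$

The difference $\Psi-w$ is a fixed smooth function of $(e^{\mathrm i(u-H)},\chi(u-H/4),w)$ that vanishes for large $|w|$. The matrix $\partial_w\Psi$ is conjugate by a rotation to a derivative of some $\Phi_t$. Hence $T'$, $(T')^{-1}$ and $T''$ are bounded independently of $H$, provided that $g'$, $1/g'$ and $g''$ are. Note also that $\Psi=w$ when $u\le H/4$.

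**Lemma 3.1.** *There are $A,B,H_0$, depending only on the parameters of* INB, *with the following property. If $H\ge H_0$, every run of* INB *on Problem 3.1 from $(H,0)$ satisfies $u_k\ge H-k$ for $0\le k\le H/2$. The forcing terms in $[0,\eta_{\max}]$, the steps satisfying* (2) *and the backtracking factors may be chosen arbitrarily.*

**Proof.** We choose $A$ and $B$ large, and then $H_0$ large. The constants in $O(\cdot)$ do not depend on $A,B,H$. Since $\Psi$ is bounded for $|w|\le5$,

$$0\le\|T\|-u\le\varepsilon_H\quad\text{if }u\ge H/4,\ |w|\le5, \tag{14}$$

where $\varepsilon_H\to0$ as $H\to\infty$ with $B$ fixed.

Initially $u=H$ and $c=c_0$. Suppose that the current point has $u\in[H/2,H]$ and $c=1+\nu\beta\in\Omega$, so that $|w|\le4$. It suffices to show that the next point has $u-1\le u^+\le u$ and $c^+\in\Omega$.

*The direction.* Let $-\Delta$ be the first component of $T'\bar s$. By (2) and (14),

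$$(1-\bar\eta)\|T\|-\varepsilon_H\le\Delta\le(1+\bar\eta)\|T\|.$$

For large $H$ this yields

$$\tfrac12(1-\eta_{\max})\|T\|\le\Delta\le2u,\qquad a:=\frac{\alpha(1-\bar\eta)\|T\|}\Delta\in[a_1,a_2].$$

Let a dot denote the derivative along $(\dot z,\dot w)=\bar s/\Delta$. Then $\dot u=-1$. Since $\|T'\bar s\|\le2\|T\|$, we also have $\dot\Psi=O(1/B)$.

With $\zeta=e^{\mathrm i(u-H)}\dot w$ we find $\dot c=\zeta-\mathrm ic$ and

$$\dot\Psi=e^{-\mathrm i(u-H)}\,\frac{\mathrm i\Phi(c)}\beta\,(\beta+\zeta-\mathrm ic).$$

As $|\Phi(c)/\beta|\ge e^{-\pi}$, it follows that

$$\zeta=\mathrm ic-\beta+O(1/B). \tag{15}$$

In particular $\varepsilon_0/2\le|\zeta|\le3$ for large $B$.

*The step length.* Write a trial step $t\bar s$ as $\tau(\dot z,\dot w)$, where $\tau=t\Delta\le2u$. Let $u(\tau)$ and $T(\tau)$ be the values at the trial point. The step is accepted exactly when

$$\|T(\tau)\|\le\|T\|-a\tau .$$

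We have $u(\tau)=u-(1-\sigma(\tau))\tau$, where

$$\sigma(\tau)=\frac A\tau\big[\varphi(w+\tau\dot w)-\varphi(w)-\tau\nabla\varphi(w)\cdot\dot w\big].$$

By convexity $\sigma$ is nondecreasing, and $\sigma(\tau)=A\tau|\zeta|^2/2$ for $\tau\le1/3$. Take $A\ge24/\varepsilon_0^2$, so that $\sigma(1/3)\ge1$. Note that $\sigma(\tau)\ge\sigma_1$ implies $\tau\ge\tau_*:=2\sigma_1/(9A)$. Take $H_0$ so large that $\Delta\ge1/3$ and $\varepsilon_H<\tau_*\min\{a_1/2,\sigma_0\}$.

If $\sigma(\tau)\ge\sigma_2$, then $u(\tau)\ge u-a_1\tau/2\ge u/2\ge H/4$. Hence

$$\|T(\tau)\|\ge u(\tau)\ge\|T\|-\varepsilon_H-a_1\tau/2>\|T\|-a\tau,$$

and the step is rejected.

If $\sigma_1\le\sigma(\tau)\le\sigma_0$, then $\tau<1/3$ and (14) applies at the trial point. Hence

$$\|T(\tau)\|\le\|T\|-(1-\sigma_0)\tau+\varepsilon_H\le\|T\|-a_2\tau,$$

and the step is accepted.

The values of $\tau$ in the second case form an interval $[\theta_{\min}\tau_0,\tau_0]$ with $\tau_0<1/3$. Backtracking starts at $\Delta\ge1/3$ and cannot jump over this interval. So the accepted step satisfies

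$$\sigma:=\sigma(\tau)\in[\sigma_1,\sigma_2],\qquad \tau\le\frac8{A\varepsilon_0^2}\le\frac13 .$$

In particular $u-1\le u^+\le u$.

*The next point.* By (15),

$$c^+=e^{-\mathrm i(1-\sigma)\tau}(c+\tau\zeta)=c+\tau\big(\mathrm i\sigma c-\beta+O(1/A+1/B)\big).$$

Thus $c^+=1+\nu\beta^+$ with

$$\beta^+=\Big(1-\frac\tau\nu\Big)\beta+\frac\tau\nu\tilde\beta,\qquad |\tilde\beta-\mathrm i\sigma|\le\nu+O(1/A+1/B).$$

For large $A$ and $B$ we have $\tau\le\nu$ and $\tilde\beta\in D$. Since $D$ is convex, $\beta^+\in D$. □

From now on $A$ and $B$ are those of Lemma 3.1. Fix integers $P\ge\max\{100,1/(1-\alpha)\}$ and $\Lambda\ge16$. Choose a smooth function $b$, supported in $[1/2,4\Lambda]$, with

$$b(1)=\Lambda,\qquad b'(1)=0,\qquad b'\ge-1/2 .$$

This is possible because $4\Lambda-1>2\Lambda$. Put

$$z_k=(-\Lambda)^k,\qquad g_j(z)=z+\sum_{k=0}^{j-1}z_k\,b(z/z_k).$$

The intervals $z_k\cdot[1/2,4\Lambda]$ are pairwise disjoint. Hence $g_j'\ge1/2$, and $g_j'$ and $g_j''$ are bounded independently of $j$. Moreover,

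$$g_j(z_k)=(\Lambda+1)z_k\quad(k<j),\qquad g_j(z_j)=z_j,\qquad g_j(0)=0, \tag{16}$$

and $g_j'=1$ at all these points. So full Newton steps for $g_j$ from $z_0=1$ pass through $z_1,\dots,z_j$ and then land on $0$.

**Problem 3.2.** Let $m\ge2$ be even, and put $H=\Lambda^m$ and $n_j=(P\Lambda)^{2(m-j)}$. The system consists of the following uncoupled parts.

* For each $j=0,\dots,m-1$, there are $n_j$ copies of the equation $g_j(z)=0$, each started at $z=1$.
* There is one block $T(z,\hat w/B)=0$ in the unknowns $(z,\hat w)$, with $g=g_m$, started at $(1,0)$.
* Equations $z=0$, started at $0$, fill the system up to a given size $n\ge2(P\Lambda)^{2m}$.

The choice $g=g_m$ is allowed, because $g_m(u)=u$ for $u\ge4H/\Lambda$ and $\Lambda\ge16$.

**Theorem 3.1.** *Fix the parameters of* INB *and $\delta\in(0,1/2)$. There are constants $\mu,M,L,C$ such that, for all large $n$, there exist a smooth five-diagonal system $F\in\mathcal S(3,\mu,M,L)$ and a point $x_0$ with $\|F(x_0)\|_\infty\le C$ having the following property. For all forcing terms in $[0,\eta_{\max}]$, all backtracking factors and every standard linear solver, the iterates of* INB *satisfy*

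$$\|F(x_k)\|\ge n^{1/2-\delta}\quad\text{and}\quad\|F(x_k)\|_\infty\ge\|F(x_0)\|_\infty\qquad\text{for all }k\le n^{1/2-\delta}.$$

**Proof.** Choose $\Lambda$ with $\ln\Lambda/\ln(P\Lambda)\ge1-\delta$. Take Problem 3.2 with the largest even $m$ such that $2(P\Lambda)^{2m}\le n$. Then $H$ is at least a constant times $n^{(1-\delta)/2}$, so $H/2\ge n^{1/2-\delta}$ for large $n$.

The Jacobian is block diagonal with blocks of order at most 3. The bounds noted above give $\mu,M,L$ independent of $n$, and $\|F(x_0)\|_\infty=\Lambda+1$.

We claim that the first $m$ steps are full Newton steps. After $k\le m$ such steps, the unknowns of the equations $g_j=0$ equal $0$ for $j<k$ and $z_k$ for $j\ge k$. The block is at $(z_k,0)$.

For $k<m$ we have $z_k<H/4$. The block then has residual $(g_m(z_k),0)$, and the whole Jacobian is the identity. A standard solver therefore returns the exact Newton step, whatever $\bar\eta_k$ is. By (16), with $n_m=1$,

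$$\|F(x_k)\|^2=\Lambda^{2k}\Big(n_k+(\Lambda+1)^2\sum_{j=k+1}^mn_j\Big),\qquad k<m .$$

Since $n_{j+1}=n_j/(P\Lambda)^2$, we get

$$\|F(x_{k+1})\|\le\|F(x_k)\|/P \tag{17}$$

for $k<m-1$. For large $n$, (17) also holds for $k=m-1$, because $\|F(x_{m-1})\|^2\ge(P^2+1)H^2$ and $\|F(x_m)\|\le H+\varepsilon_H$. As $1/P\le1-\alpha$, each full step is accepted. This proves the claim.

At $x_m$ all scalar equations are solved, and a standard solver never moves their unknowns again. The block is at $(H,0)$. Condition (2) and the backtracking test are invariant under the substitution $\hat w=Bw$, so Lemma 3.1 applies. The first residual of the block thus stays at least $H/2$ for $m\le k\le m+H/2$.

Since $\|F(x_k)\|$ is decreasing, the first assertion follows. The second follows because, for $k<m$, the same residual has modulus $(\Lambda+1)\Lambda^k$. □

By (13), the exponent $1/2$ cannot be increased. The theorem concerns relative tolerances of order $n^{-\delta}$ or smaller, and fixed absolute tolerances. In particular, no iteration bound that is polynomial in $\ln(1/\varepsilon)$ can hold for INB uniformly in $n$.

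To reach $\|F\|\le1$ on these systems, INB evaluates $F$ at least $n^{1/2-\delta}$ times, which takes $n^{3/2-\delta}$ operations. By Theorem 2.2, INL needs $O(n\log n)$.

**Remark 3.1.** By (17), the ratio (3) is at least $0.99$ in each of the first $m$ steps. These are the steps that drive one residual component from $\Lambda+1$ up to $H$. Yet by (13), INB applied to any one block alone would reach a fixed tolerance in a number of iterations independent of $n$. The imbalance is created by the global test.

For banded systems, $\|F'(x)^{-1}\|_\infty$ is bounded independently of $n$ [7]. Running INB in the maximum norm then removes the factor $\sqrt n$ from (13), if $\|F(x_0)\|_\infty$ is bounded. This remedy fails for general sparse systems.

**Problem 3.3.** Let $\delta\in(0,1/2)$ and $\vartheta=2^{-(1+\delta)/2}$. Attach an unknown $z_v$ to each vertex $v$ of the complete binary tree of depth $m$ with root $o$, and add $w\in R^2$. The equations are

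$$f_v=z_v-\vartheta\sum_{v'\text{ child of }v}z_{v'}-1=0,\qquad w-e^{\mathrm iz_o}=0 .$$

The initial guess is $z=0$, $w=1$, and the size is $n=2^{m+1}+1$.

Summation over children has Euclidean operator norm $\sqrt2$, and $\sqrt2\,\vartheta<1$. So the system lies in $\mathcal S(3,\mu,M,1)$ with $\mu,M$ depending only on $\delta$. Also $\|F(x_0)\|_\infty=1$.

**Theorem 3.2.** *Run* INB *on Problem 3.3 with the maximum norm in* (2) *and in the backtracking test. For large $m$, it needs at least $n^{1/2-\delta}$ iterations to reach $\|F\|_\infty\le1/2$, whatever the forcing terms and the linear solver.*

**Proof.** Every accepted step $s_k$ satisfies

$$\|F(x_k+s_k)\|_\infty\le1,\qquad \|F(x_k)+F'(x_k)s_k\|_\infty\le1 .$$

If $s_k$ changes $z_o$ by $\tau$, the last two equations give $|e^{\mathrm i\tau}-1-\mathrm i\tau|\le2\sqrt2$. Hence $|\tau|<5$.

On the other hand, $z_o=\sum_v\vartheta^{\operatorname{depth}(v)}(1+f_v)$. So $\|F\|_\infty\le1/2$ implies $z_o\ge(2\vartheta)^m/2$. This takes at least $2^{m(1-\delta)/2}/10$ steps, which exceeds $n^{1/2-\delta}$ for large $m$. □

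## 4. Conclusion

On uniformly well-conditioned sparse systems with Lipschitz gradients and bounded initial residual per equation, inexact Newton backtracking can need nearly $\sqrt n$ iterations to reach a fixed absolute tolerance. With a standard linear solver, no forcing terms bounded by a fixed $\eta_{\max}<1$ prevent this, in either the Euclidean or the maximum norm. Applying the ratio of actual to predicted reduction to single unknowns removes the growth. It gives global and superlinear convergence with constants independent of $n$, and total work linear in $n$ for a given relative tolerance.

These are worst-case results, and we report no numerical experiments. The constants in Theorem 3.1 are large, and the exponent $\gamma$ in (7) is small when $\kappa$ is large. The global bounds of Definition 1.1 exclude the cubic test problems of [2], and our estimates are not uniform for discretizations whose condition number grows with $n$. We do not know whether the term $h_0$ in (12) can be replaced by $\log(2+h_0)$ for all sparsity patterns by some other method.
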